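\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}[1]{\mathrm{P}\!\left[#1\right]}
\newcommand{\MI}[2]{\mathrm{MI}(#1;#2)}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\as}{\mathrm{as}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Harmonic Analysis of Unate Functions:\\ Spectral Spread and Least Determinative Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a node of a Boolean network whose function is unate. Heckel, Schober and Bossert showed that, for independent inputs, such a node depends statistically on each of its relevant inputs, whereas the parity of two or more uniform bits does not. How closely can a unate function nevertheless imitate parity? We give two answers. First, its Fourier spectrum cannot be confined to a band of degrees. For uniform inputs, variance at least $1/2$, and all $d,K\ge2$, the nonconstant coefficients of degree outside $[d,Kd]$ carry weight at least $K^{-O(K)}$, regardless of $d$ and of the number of inputs. The same holds for every product distribution once $d$ exceeds a constant times $\log K$. The tribes function shows that the order of the exponent is optimal for large $d$. As a consequence, for uniform inputs, the sensitivity of a unate function has standard deviation at least a constant times its mean, provided the mean is at least $2$. Second, for balanced unate functions of $n$ uniform inputs and every $k<n$, we determine up to universal constant factors how little information the most informative $k$ inputs can give about the output. The minimum is of order $k(\log n)^2/n^2$ for $k\le n/2$, and it tends to zero exactly when $(n-k)/\sqrt n\to\infty$.
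\end{abstract}

\section{Introduction}

In a Boolean model of a regulatory network, the state of a gene is a Boolean function of the states of its regulators. If every regulator acts only as an activator or only as a repressor, this function is \textit{unate}. Heckel, Schober and Bossert \cite{HSB} proposed to measure the determinative power of a set of inputs by its mutual information with the output, and they studied this quantity through the Fourier spectrum. Their main example of a function that is sensitive but hard to determine is parity. Its whole spectrum lies on one degree, and no proper subset of its inputs says anything about the output. Unate functions behave differently. By Proposition~3 and Theorem~6 of \cite{HSB}, each relevant input has a nonzero coefficient of degree one, and hence positive determinative power.

These statements do not say how large the difference is, and at degree one it can be very small. For a balanced monotone function of $n$ uniform inputs, the weight at degree one can be as small as order $(\log n)^2/n$ \cite{BL,KKL}. Nearly all of the weight can also lie above a degree $d$ that tends to infinity \cite{BKS,MO,DFTWW}. This raises two questions. Can nearly all of the weight lie between $d$ and, say, $2d$ or $100d$? And how large can $k$ be if no set of $k$ inputs is to have appreciable determinative power?

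The closest earlier results on the first question are the tail theorems of Bourgain \cite{Bou} and of Kindler and Safra \cite{KS,KK}, together with their versions for biased inputs by Dinur, Filmus and Harsha \cite{DFH} and by Filmus and Minzer \cite{FM}. The last two papers also treat monotone functions. All of these theorems describe the functions whose weight above degree $D$ is below a threshold, such as $D^{-1/2}$ or $2^{-O(D)}$, that vanishes as $D$ grows. We are not aware of an earlier bound, independent of $d$, on the weight of a monotone function outside $[d,Kd]$, even for $K=2$.

For the second question, the case $k=1$ is settled up to constants by the theorem of Kahn, Kalai and Linial \cite{KKL} and the tribes function \cite{BL}. The information in a \textit{random} set of inputs is governed by noise stability. Mossel and O'Donnell \cite{MO} showed that monotone functions can be sensitive to noise of rate of order $1/\sqrt n$, and they found the least stability at constant noise rates up to logarithmic factors. The \textit{best} set of inputs was studied by Galicza and Pete \cite{GP}, who proved the upper bound $k/n$ for transitive functions. They also pointed out that the best set can be far more informative than a random one, as it is for tribes.

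\subsection{Contributions}

Our main result is that the spectrum of a unate function is spread out at every scale. For uniform inputs, variance at least $1/2$ and $d,K\ge2$, either the nonconstant weight below degree $d$ is at least of order $(K\log K)^{-2}$, or the weight above degree $Kd$ is at least $K^{-O(K)}$ (Theorem~\ref{th:band}). The theorem covers every positive variance. It also covers every product distribution, with constants that do not depend on the biases, provided $d$ is at least a constant times the logarithm of $K/\Var(f)$. For large $d$, the second bound is optimal up to the constant in the exponent (Proposition~\ref{pr:tribes}). The same argument relates determinative power to weight at high degrees (Theorem~\ref{th:mi}). We also deduce that, for uniform inputs and average sensitivity at least $2$, the sensitivity of a unate function does not concentrate (Corollary~\ref{co:sens}).

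We answer the second question for balanced functions of uniform inputs, for all $n$ and $k$, up to universal constant factors (Theorem~\ref{th:sets}). In particular, there is a balanced monotone function for which every set of $99\%$ of the inputs gives only $O((\log n)^2/n)$ bits about the output.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:band} treats the spread of the spectrum, and section~\ref{sec:sets} treats the determinative power of sets. Most proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Boolean functions map $\{-1,+1\}^n$ to $\{-1,+1\}$. The input $\X=(X_1,\dots,X_n)$ has independent entries with means $\mu_i\in(-1,1)$ and variances $\sigma_i^2=1-\mu_i^2$. It is \textit{uniform} if all $\mu_i$ are zero. For $A\subseteq[n]$, the subvector indexed by $A$ is $\X_A$. A function is \textit{monotone} if it is nondecreasing in each variable, \textit{unate} if it becomes monotone after negating some variables, and \textit{balanced} if $\E[f(\X)]=0$. The influence $I_i(f)$ is the probability that flipping $X_i$ changes $f(\X)$, and $\as(f)=\sum_iI_i(f)$ is the average sensitivity. Mutual information is measured in bits.

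\subsection{Fourier analysis and mutual information}

The functions $\Phi_S(\x)=\prod_{i\in S}(x_i-\mu_i)/\sigma_i$ form an orthonormal basis. The coefficient $\hat f(S)=\E[f(\X)\Phi_S(\X)]$ is said to have degree $|S|$. We write
\[
W^{1}(f)=\sum_{|S|=1}\hat f(S)^2,\qquad
W^{<d}(f)=\sum_{0<|S|<d}\hat f(S)^2,\qquad
W^{>d}(f)=\sum_{|S|>d}\hat f(S)^2 .
\]
Note that $W^{<d}$ omits the constant coefficient. For real-valued $f$, let
\[
V_A(f)=\Var\big(\E[f(\X)\mid\X_A]\big)=\sum_{\emptyset\ne S\subseteq A}\hat f(S)^2 .
\]
The binary relative entropy satisfies $2(a-b)^2\le \ln 2\cdot D(a\|b)\le (a-b)^2/(b(1-b))$, by Pinsker's inequality and by $\ln x\le x-1$. Hence, for a nonconstant Boolean function $f$,
\begin{equation}\label{eq:miV}
\tfrac12V_A(f)\;\le\;\MI{f(\X)}{\X_A}\;\le\;\frac{2V_A(f)}{\Var(f)} .
\end{equation}
For uniform $\X$ and unate $f$, Proposition~3 of \cite{HSB} gives $|\hat f(\{i\})|=I_i(f)$, so that
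\begin{equation}\label{eq:unate}
W^1(f)=\sum_iI_i(f)^2 .
\end{equation}

\subsection{Known results for uniform inputs}

In the following three statements, $\X$ is uniform.

\begin{proposition}[Kindler and Safra \cite{KS}; Theorem 1.7 of \cite{KK}]\label{pr:KS}
There is a universal constant $M\ge16$ with the following property. If $r\ge1$ is an integer and $g$ is a Boolean function with $\eta=W^{>r}(g)\le M^{-r}$, then there is a Boolean function $g'$ of degree at most $r$ with $\PR{g(\X)\ne g'(\X)}\le\eta$.
\end{proposition}

The bound in \cite{KK}, applied to $(1+g)/2$, reads $\epsilon+\epsilon^2(2\ln(1/\epsilon))^r/r!$ with $\epsilon=\eta/4$. Its second term is at most $4^r\epsilon^{3/2}\le\epsilon$, which gives the form above. The letter $M$ denotes this constant throughout.

\begin{proposition}[Theorem 3.2 of \cite{OSSS}]\label{pr:OSSS}
Let $g$ and $g'$ be Boolean functions. If a decision tree computes $g'$ and reads $X_i$ with probability $\delta_i$, then $\mathrm{Cov}(g'(\X),g(\X))\le\sum_i\delta_iI_i(g)$.
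\end{proposition}

\begin{proposition}[\cite{KKL}]\label{pr:KKL}
There is a universal $c>0$ such that every balanced Boolean function satisfies $\sum_iI_i(f)^2\ge c(\ln n)^2/n$.
\end{proposition}

\section{Spread of the spectrum}\label{sec:band}

For uniform inputs, the parity of $d$ variables has all of its weight at degree $d$. The dictatorship function $f(\x)=x_1$ is a unate example with $d=1$. The next theorem shows that for $d\ge2$ no unate function comes close to this, even if one degree is relaxed to a wide band of degrees.

\begin{theorem}\label{th:band}
There is a universal constant $C$ such that the following holds. Let $\X$ be product distributed, let $f$ be unate with $v=\Var(f)>0$, let $d,K\ge2$, and put $L=\ln(K/v)$. Suppose that $\X$ is uniform or that $d\ge CL$. Then
\begin{equation}\label{eq:band}
W^{<d}(f)\ge\Big(\frac{v}{CKL}\Big)^2
\qquad\text{or}\qquad
W^{>Kd}(f)\ge\Big(\frac vK\Big)^{CK}.
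\end{equation}
\end{theorem}

\begin{proof}
See Appendices~\ref{ap:lemmas} and~\ref{ap:band}.
\end{proof}

Neither bound in \eqref{eq:band} depends on $d$, on $n$, or on the biases. The idea is to fix most inputs at random, so that the band $[d,Kd]$ moves down to about $[\lambda,K\lambda]$. The weight that reaches degree one is then exponentially small in $\lambda$. On the other hand, the restricted function is close to a unate function of degree $O(K\lambda)$, which has a shallow decision tree. This forces a weight of order at least $(v/(K\lambda))^2$ at degree one. The two estimates conflict when $\lambda$ is a large multiple of $L$.

We next show that the exponent in \eqref{eq:band} has the right order in both $K$ and $v$.

\begin{definition}[\cite{BL}]
The tribes function with $b$ blocks of width $w$ has $bw$ inputs, divided into $b$ blocks of size $w$. It equals $+1$ if and only if all inputs of some block equal $+1$.
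\end{definition}

\begin{proposition}\label{pr:tribes}
Let $\X$ be uniform, let $d\ge2$ be an integer, and let $f$ be the tribes function with $b$ blocks of width $w=4d$, where $a=b2^{-w}\le1/2$. Then $v=\Var(f)$ lies in $[3a/2,4a]$, and for every $K\ge8$,
\[
W^{<d}(f)\le ve^{-d/2}
\qquad\text{and}\qquad
W^{>Kd}(f)\le8\Big(\frac{8v}{K}\Big)^{K/4}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:tribes}. The spectrum of tribes is well known \cite{Man}.
\end{proof}

Once $d$ is a large enough multiple of $L$, these functions violate the first inequality in \eqref{eq:band}. For large $K$, they match the second up to the value of $C$. Taking $a=1/2$ and $d\to\infty$, we find that for uniform inputs and $K\to\infty$,
\[
\inf\big(W^{<d}(f)+W^{>Kd}(f)\big)=K^{-\Theta(K)},
\]
where the infimum is over all $n$, all $d\ge2$, and all unate $f$ with $\Var(f)\ge1/2$.

The first bound in \eqref{eq:band} has to decay polynomially in $K$. Indeed, tribes with $b=2^{w-1}$ blocks has influences at most $2^{1-w}$, so $W^1\le w^2/n$. With $d=2$ and $K=n/2$, it has $W^{>Kd}=0$ and $W^{<d}=O((\ln K)^2/K)$.

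\subsection{Relation to determinative power}

Suppose that each input is hidden with probability $\epsilon$. For parity, a degree of about $2(\ln t)/\epsilon$ suffices to reduce the average determinative power of the visible inputs to $t^{-2}$. A unate function of constant variance can achieve this only if it has weight at degrees of order $t/\epsilon$.

\begin{theorem}\label{th:mi}
There is a universal constant $C$ such that the following holds. Let $\X$ be product distributed, let $f$ be unate with $v=\Var(f)>0$, and let $0<\epsilon\le1/4$ and $t\ge1$. Let $A$ contain each $i\in[n]$ independently with probability $1-\epsilon$. Then
\[
\E_A\big[\MI{f(\X)}{\X_A}\big]\le\Big(\frac v{Ct}\Big)^2
\quad\text{implies}\quad
W^{>t/\epsilon}(f)\ge ve^{-Ct}.
\]
Conversely, for uniform inputs, all sufficiently large $t$ and all $0<\epsilon\le1/4$, some tribes function with $v\ge3/4$ satisfies the hypothesis and has $W^{>t/\epsilon}(f)\le e^{-t/8}$.
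\end{theorem}

\begin{proof}
See Appendix~\ref{ap:mi}.
\end{proof}

\subsection{Relation to sensitivity}

Let $s_f(\x)$ be the number of inputs whose flip changes $f(\x)$, so that $\as(f)=\E[s_f(\X)]$. For parity, $s_f$ is constant. For a unate function, its fluctuations are at least comparable to its mean.

\begin{corollary}\label{co:sens}
There is a universal $c>0$ such that, for uniform $\X$ and every unate $f$ with $\as(f)\ge2$,
\[
\Var\big(s_f(\X)\big)\ge c\,\as(f)^2 .
\]
\end{corollary}

\begin{proof}
Put $I=\as(f)$. We have $s_f\cdot f=\sum_S|S|\hat f(S)\Phi_S$, so Parseval's identity gives $\Var(s_f(\X))=\sum_S(|S|-I)^2\hat f(S)^2$. If this is less than $cI^2$, then the sets with $|S|\le I/2$ or $|S|\ge3I/2$ have total weight less than $4c$. With $d=\max\{2,I/2\}$, they include all sets with $|S|<d$ or $|S|>3d$. Thus $\Var(f)>1-4c$ and $W^{<d}(f)+W^{>3d}(f)<4c$. For small $c$, this contradicts Theorem~\ref{th:band} with $K=3$.
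\end{proof}

Some condition on $\as(f)$ is needed, since $s_f\equiv1$ for a dictatorship function.

\section{Determinative power of sets of inputs}\label{sec:sets}

In this section, $\X$ is uniform. We ask how much determinative power unateness guarantees to an observer who may choose any $k$ inputs.

\begin{definition}
For $1\le k<n$, the least determinative power of $k$ out of $n$ inputs is
\[
\Delta(n,k)=\min_f\;\max_{|A|=k}\;\MI{f(\X)}{\X_A},
\]
where the minimum is over all balanced unate functions of $n$ variables.
\end{definition}

Without unateness, parity would make this quantity zero.

\begin{theorem}\label{th:sets}
There are universal constants $c,C>0$ such that for all $1\le k<n$, with $u=(n-k)^2/n$,
\[
c\,\frac kn\cdot\frac{\ln^2(2+u)}{1+u}\;\le\;\Delta(n,k)\;\le\;C\,\frac kn\cdot\frac{\ln^2(2+u)}{1+u}.
\]
The lower bound holds even for the average over all sets of size $k$, and the upper bound is achieved by a monotone function.
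\end{theorem}

\begin{proof}
See Appendix~\ref{ap:sets}. The upper bound uses a random monotone formula. Such formulas go back to Talagrand \cite{Tal}, and related constructions were used for learning, noise sensitivity and coalitions in \cite{BBL,MO,BKK}.
\end{proof}

For $k\le0.99n$, Theorem~\ref{th:sets} gives $\Delta(n,k)=\Theta(k\,\Delta(n,1))$. In this range, a set is therefore guaranteed only the order of information that its members are guaranteed separately. A constant amount of information is guaranteed only when $O(\sqrt n)$ inputs are hidden.

The theorem also removes the logarithmic gap left in \cite{MO}. For fixed $\rho\in(0,1)$, the noise stability $\sum_S\rho^{|S|}\hat f(S)^2$ of a balanced function equals $\E_A[V_A(f)]$, where $A$ contains each index independently with probability $\rho$. Such a set has at most $k=\lceil(1+\rho)n/2\rceil$ elements, except with exponentially small probability, and $V_A$ increases with $A$. By \eqref{eq:miV} and Theorem~\ref{th:sets}, some balanced monotone function thus has stability $O((\ln n)^2/n)$. This matches the lower bound $\rho W^1(f)$ obtained from \eqref{eq:unate} and Proposition~\ref{pr:KKL}.

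\section{Conclusion}

We quantified the difference between unate functions and parity that was observed in \cite{HSB}. In terms of determinative power the difference is small: for uniform inputs, a balanced unate function can be almost independent of every set that misses many more than $\sqrt n$ inputs. The small determinative sets that were found in \cite{HSB} for \textit{E.~coli} therefore have no counterpart for general unate functions with many inputs. In terms of the spectrum, the difference persists at every scale.

Three points remain open. We did not determine the constant in the exponent of $K^{-\Theta(K)}$, and it is natural to ask whether tribes attains the optimal one. The first bound in \eqref{eq:band} decays roughly like $K^{-2}$, while our example gives roughly $K^{-1}$. Finally, for nonuniform inputs, Theorem~\ref{th:band} does not cover $d<CL$, and we have no analogue of Theorem~\ref{th:sets}.

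\appendix
\section*{Appendices}

\section{Lemmas~\ref{le:uniform} and~\ref{le:restrict}}\label{ap:lemmas}

Theorems~\ref{th:band} and~\ref{th:mi} rest on two lemmas. The first holds for all unate functions, with no smallness assumption, so it can be averaged over restrictions.

\begin{lemma}\label{le:uniform}
For uniform inputs, every unate $g$ and every integer $r\ge1$,
\[
\Var(g)\le r\sqrt{W^1(g)}+M^r\,W^{>r}(g).
\]
\end{lemma}

\begin{proof}
Negating variables changes none of the terms, so assume that $g$ is monotone. Put $\eta=W^{>r}(g)$. If $\eta>M^{-r}$, the claim follows from $\Var(g)\le1$. Otherwise, let $g'$ be the function given by Proposition~\ref{pr:KS}.

We first show that $g'$ is monotone. Let $D_i(\x)\in\{-1,0,1\}$ be half the change of $g'$ when $x_i$ goes from $-1$ to $+1$. It has degree at most $r-1$, so the indicator $D_i(D_i-1)/2$ of the event $D_i=-1$ has degree at most $2r-2$. A nonzero function of degree at most $s$ is nonzero on at least a fraction $2^{-s}$ of the cube \cite{NS}. Hence, if $g'$ decreases along one edge in direction $i$, it decreases along at least a fraction $4^{1-r}$ of these edges. Each such edge has an endpoint at which $g\ne g'$. This would give $\PR{g\ne g'}\ge2\cdot4^{-r}>\eta$, a contradiction.

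Next, consider a minimal set of variables that forces $g'=+1$ when they are set to $+1$. Setting all other variables to $-1$ turns $g'$ into the AND of this set, whose degree is the size of the set. So the set has at most $r$ elements. The same holds with the signs exchanged. Since $g'$ is monotone, every input therefore has a certificate of size at most $r$. Decision tree depth is at most the product of the two certificate complexities \cite{BW}, so $g'$ has a decision tree of depth at most $r^2$.

For this tree, $\sum_i\delta_i^2\le\sum_i\delta_i\le r^2$. Proposition~\ref{pr:OSSS}, the Cauchy--Schwarz inequality and \eqref{eq:unate} give $\mathrm{Cov}(g',g)\le r\sqrt{W^1(g)}$. Finally,
\[
\Var(g)-\mathrm{Cov}(g',g)=\E\big[(g-g')(g-\E g)\big]\le4\eta\le M^r\eta.\qedhere
\]
\end{proof}

Rescaling the spectrum by a random restriction is a standard technique \cite{LMN}. Restrictions that turn biased inputs into uniform ones are used, for example, in \cite{DFH}. Below, $B_s$ denotes a binomial random variable with parameters $s$ and $q$.

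\begin{lemma}\label{le:restrict}
Let $\X$ be product distributed, let $f$ be unate with $v=\Var(f)>0$, and let $r\ge1$ be an integer. Let $0<q\le1/2$, or $0<q\le1$ if $\X$ is uniform. If
\[
\tau:=\sum_{S\ne\emptyset}\hat f(S)^2\,\PR{B_{|S|}\le1}\le\Big(\frac v{5r}\Big)^2,
\]
then $W^{>r/(6Mq)}(f)\ge vM^{-r}/4$.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_n\in\{-1,0,+1\}$ be independent, with
\[
\PR{Z_i=0}=q\sigma_i^2,\qquad\PR{Z_i=\pm1}=\tfrac12(1-q\sigma_i^2\pm\mu_i).
\]
These numbers are nonnegative because $q(1+|\mu_i|)\le1$. Define $f_\Z(\y)=f(\x)$, where $x_i=Z_i$ if $Z_i\ne0$ and $x_i=y_i$ otherwise. Then $f_\Z$ is unate. We always take its Fourier coefficients with respect to uniform $\y$.

We have $(x_i-\mu_i)/\sigma_i=\alpha_i+\beta_iy_i$, where $\alpha_i=(Z_i-\mu_i)/\sigma_i$ and $\beta_i=\mathbf 1_{\{Z_i=0\}}/\sigma_i$. Therefore
\[
\widehat{f_\Z}(T)=\prod_{i\in T}\beta_i\sum_{S\supseteq T}\hat f(S)\prod_{i\in S\setminus T}\alpha_i .
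\]
The pairs $(\alpha_i,\beta_i)$ are independent, with $\E\alpha_i=0$, $\E\alpha_i^2=1-q$ and $\E\beta_i^2=q$. Thus $\E[\widehat{f_\Z}(T)^2]=\sum_{S\supseteq T}\hat f(S)^2q^{|T|}(1-q)^{|S|-|T|}$, and for every $j$,
\begin{equation}\label{eq:thin}
\E\sum_{|T|=j}\widehat{f_\Z}(T)^2=\sum_S\hat f(S)^2\,\PR{B_{|S|}=j}.
\end{equation}
In particular, $\E[W^1(f_\Z)]\le\tau$, and
\[
v':=\E[\Var(f_\Z)]=\sum_S\hat f(S)^2\,\PR{B_{|S|}\ge1}\ge v-\tau .
\]

Put $D=r/(6Mq)$ and let $s\le D$. Conditioning on the first success and taking a union bound over $r$ further successes gives
\[
\PR{B_s>r}\le\PR{B_s\ge1}\frac{(qs)^r}{r!}\le\PR{B_s\ge1}\Big(\frac{eqs}r\Big)^r\le\PR{B_s\ge1}(2M)^{-r}.
\]
By \eqref{eq:thin}, it follows that $M^r\,\E[W^{>r}(f_\Z)]\le v'/2+M^rW^{>D}(f)$. Now apply Lemma~\ref{le:uniform} to $f_\Z$, take expectations, and use the concavity of the square root. This yields
\[
v'\le r\sqrt\tau+v'/2+M^rW^{>D}(f).
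\]
Since $r\sqrt\tau\le v/5$ and $\tau\le v/25$, we obtain $M^rW^{>D}(f)\ge12v/25-v/5\ge v/4$.
\end{proof}

To estimate $\tau$, we will use Markov's inequality in the form
\begin{equation}\label{eq:binom}
\PR{B_s\le1}\le2\,\E[2^{-B_s}]=2(1-q/2)^s .
\end{equation}

\section{Proof of Theorem~\ref{th:band}}\label{ap:band}

Choose a universal constant $C_1\ge8$ such that $4(35M\lambda)^2\le e^{\lambda/4}$ for all $\lambda\ge C_1\ln2$. Note that $L\ge\ln2$, and set
\[
\lambda=C_1L,\qquad q=\min\{1,\lambda/d\},\qquad r=\lceil6MK\lambda\rceil\le7MK\lambda .
\]
If $C\ge2C_1$, then $q$ is admissible in Lemma~\ref{le:restrict} under either assumption of the theorem. For $s\ge d$ we have $\PR{B_s\le1}\le2e^{-\lambda/2}$. Indeed, for $q<1$ this follows from \eqref{eq:binom}, and for $q=1$ the probability is zero because $s\ge2$. Hence
\[
\tau\le W^{<d}(f)+2e^{-\lambda/2}.
\]
Put
\[
\theta=\Big(\frac v{35MK\lambda}\Big)^2=\frac{e^{-2L}}{(35M\lambda)^2}\le\Big(\frac v{5r}\Big)^2 .
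\]
By the choice of $C_1$, we have $2e^{-\lambda/2}\le2e^{-2L}e^{-\lambda/4}\le\theta/2$.

If $W^{<d}(f)\ge\theta/2$, then the first inequality in \eqref{eq:band} holds for every $C\ge50MC_1$. Otherwise $\tau\le\theta$, and Lemma~\ref{le:restrict} applies. Since $r/(6Mq)\ge K\lambda/q\ge Kd$ and $v/4\ge e^{-3L}$, it gives
\[
W^{>Kd}(f)\ge\tfrac v4M^{-r}\ge\exp\big(-3L-7MC_1KL\ln M\big)\ge e^{-CKL}=(v/K)^{CK}
\]
for a large enough universal $C$. \qed

\section{Proof of Proposition~\ref{pr:tribes}}\label{ap:tribes}

We first let $w$ be arbitrary. Put $p=2^{-w}$, so that $a=bp\le1/2$. Then $\PR{f=1}=1-(1-p)^b$ lies between $a-a^2/2\ge3a/4$ and $a$, which gives $3a/2\le v\le4a$.

If $T_1,\dots,T_b$ are the blocks, then
\[
\frac{1-f}2=\prod_{j=1}^b\Big(1-p-p\sum_{\emptyset\ne S\subseteq T_j}\Phi_S\Big).
\]
So the sets that meet exactly $j\ge1$ blocks have total weight
\[
4\binom bj\big(p(1-p)\big)^j(1-p)^{2(b-j)}\le4a^j/j! .
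\]
Summing over $j\ge J$, for an integer $J\ge1$, gives
\begin{equation}\label{eq:poisson}
\sum_{S\text{ meets at least }J\text{ blocks}}\hat f(S)^2\le8a^J/J! .
\end{equation}
Moreover, $\hat f(S)^2$ depends only on which blocks $S$ meets. If a nonempty $S$ is drawn with probability $\hat f(S)^2/v$, then its intersection with the first block that it meets is a uniformly random nonempty subset of that block. Let $H$ be binomial with parameters $w$ and $1/2$. For every nonincreasing function $\varphi$, it follows that
\begin{equation}\label{eq:block}
\sum_{S\ne\emptyset}\hat f(S)^2\varphi(|S|)\le v\,\E[\varphi(H)\mid H\ge1]\le v\,\E[\varphi(H)].
\end{equation}

Now let $w=4d$. By \eqref{eq:block} and Hoeffding's inequality, $W^{<d}(f)\le v\,\PR{H<d}\le ve^{-d/2}$. A set with more than $Kd$ elements meets at least $J=\lfloor K/4\rfloor+1$ blocks. Since $ea/J\le8v/K\le1$, inequality \eqref{eq:poisson} gives $W^{>Kd}(f)\le8(ea/J)^J\le8(8v/K)^{K/4}$. \qed

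\section{Proof of Theorem~\ref{th:mi}}\label{ap:mi}

Take $q=2\epsilon$ and $r=\lceil12Mt\rceil\le13Mt$ in Lemma~\ref{le:restrict}. By \eqref{eq:binom} and \eqref{eq:miV},
\[
\tau\le2\sum_{S\ne\emptyset}\hat f(S)^2(1-\epsilon)^{|S|}=2\,\E_A[V_A(f)]\le4\,\E_A\big[\MI{f(\X)}{\X_A}\big].
\]
For $C\ge130M$, the hypothesis therefore implies $\tau\le(v/(5r))^2$. As $r/(6Mq)\ge t/\epsilon$, we obtain $W^{>t/\epsilon}(f)\ge vM^{-13Mt}/4\ge ve^{-Ct}$ for a large enough $C$.

For the converse, take tribes with $w=\lceil6(\ln t)/\epsilon\rceil$ and $b=2^{w-1}$, so that $v\ge3/4$. By \eqref{eq:miV} and \eqref{eq:block}, the average mutual information is at most $2(1-\epsilon/2)^w\le2t^{-3}$. So the hypothesis holds for large $t$. A set with more than $t/\epsilon$ elements meets at least $J=\lceil t/(7\ln t)\rceil$ blocks. Since $\ln J!=(1+o(1))t/7$, inequality \eqref{eq:poisson} bounds the weight of these sets by $e^{-t/8}$ for large $t$. \qed

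\section{Proof of Theorem~\ref{th:sets}}\label{ap:sets}

Put $m=n-k$, so that $u=m^2/n$, and let $\psi(u)=\ln^2(2+u)/(1+u)$. By \eqref{eq:miV}, it suffices to prove both bounds with $V_A(f)$ in place of the mutual information.

\subsection*{Lower bound}

Let $f$ be balanced and unate, and let $\delta$ be the average of $V_A(f)$ over all sets of size $k$. Put $I=\as(f)=\sum_S|S|\hat f(S)^2\ge1$. By \eqref{eq:unate} and the Cauchy--Schwarz inequality, $I^2\le nW^1(f)\le n$. Thus
\begin{equation}\label{eq:levelone}
\delta\ge\frac knW^1(f)\ge\frac kn\cdot\frac{I^2}n .
\end{equation}
This settles the case $n<64$, because $\psi$ is bounded. If $k\le n/2$, then $n/4\le u\le n$, and the claim follows from \eqref{eq:levelone}, \eqref{eq:unate} and Proposition~\ref{pr:KKL}.

Now let $n\ge64$ and $k>n/2$, and put $z=mI/n$. By Markov's inequality, the sets with $1\le|S|\le2I$ have weight at least $1/2$. Such a set has size $s\le2\sqrt n\le n/4$. It lies in a random set of size $k$ with probability
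\[
\prod_{j=0}^{s-1}\Big(1-\frac m{n-j}\Big)\ge\Big(1-\frac{4m}{3n}\Big)^s\ge e^{-8ms/(3n)}\ge e^{-6z},
\]
where we used $1-x\ge e^{-2x}$ for $0\le x\le2/3$. Together with \eqref{eq:levelone} and $I^2/n=z^2/u$, this gives
\[
\delta\ge\tfrac12\max\{z^2/u,\;e^{-6z}\}.
\]
If $z\ge\ln(2+u)/12$, the first term in the maximum is at least $\psi(u)/144$. Otherwise, the second is at least $(2+u)^{-1/2}$, which exceeds a universal constant times $\psi(u)$.

\subsection*{Upper bound}

Let $u_0$ be a large universal constant. We always have
\begin{equation}\label{eq:kn}
k/n\ge\min\{1/2,\,1/(4u)\},
\end{equation}
because $k<n/2$ implies $u\ge n/4$. For $u\le u_0$, the claim thus follows from $V_A\le1$, applied to a dictatorship function. So assume $u>u_0$, and hence $n>u_0$. Set
\[
w=\Big\lceil16\,\frac nm\ln u\Big\rceil=\Big\lceil16\sqrt n\,\frac{\ln u}{\sqrt u}\Big\rceil,\qquad R=\frac kn\cdot\frac{w^2}n .
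\]
Then $1/u\le w^2/n\le289(\ln u)^2/u\le1/100$. Since $(\ln u)/\sqrt u$ decreases on $[u_0,n]$, we also have $w\ge16\ln n$, and so $2^w\ge n^{11}$. By \eqref{eq:kn}, $R\ge1/(4u^2)\ge1/(4n^2)$. It suffices to find a balanced monotone $f$ with $V_A(f)=O(R)$ for all $|A|=k$.

Let $T_1,\dots,T_N$ be independent uniformly random subsets of $[n]$ of size $w$, where $N$ is chosen below. Write $\E_T$ for the expectation over these sets. Say that $\x$ \textit{satisfies} $T_j$ if $x_i=+1$ for all $i\in T_j$. Let $G(\x)=1$ if $\x$ satisfies none of the sets, and $G(\x)=0$ otherwise. If $\x$ has $j$ entries equal to $+1$, then
\[
\gamma(\x):=\E_T[G(\x)]=(1-\pi_j)^N=:\gamma_j,\qquad\text{where }\pi_j=\binom jw\Big/\binom nw .
\]

\textbf{The mean function.} Fix $\x$ with $j+1$ entries equal to $+1$. For every choice of the sets, at most $w$ of these entries change $G(\x)$ when flipped. Hence $0\le\gamma_j-\gamma_{j+1}\le w/(j+1)$. Let $J$ be binomial with parameters $n-1$ and $1/2$. Then $\E[1/((J+1)(J+2))]\le4/n^2$, and the Poincar\'e inequality gives, for every $N$,
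\begin{equation}\label{eq:vargamma}
\Var(\gamma)\le\frac n4\,\E\big[(\gamma_J-\gamma_{J+1})^2\big]\le\frac n4\,\E\Big[\frac{2w^2}{(J+1)(J+2)}\Big]\le\frac{2w^2}n\le\frac1{50}.
\end{equation}
As $\gamma$ is symmetric, $V_A(\gamma)$ is the same for all $|A|=k$. A nonempty set lies in a random such $A$ with probability at most $k/n$. Therefore, as in \cite{GP}, $V_A(\gamma)\le(k/n)\Var(\gamma)\le2R$.

\textbf{Choice of $N$.} For $j\ge n/2$, we have $\pi_j\ge2^{-w}(1-2w/n)^w\ge2^{-w-1}$. So for $N=2^{w+2}$, we have $\gamma(\X)\le e^{-2}$ with probability at least $1/2$. This forces $\E[\gamma(\X)]\le1/2$, since otherwise $\Var(\gamma)\ge\frac12(\frac12-e^{-2})^2>\frac1{50}$, contrary to \eqref{eq:vargamma}. Let $N\le2^{w+2}$ be the least integer with $\E[\gamma(\X)]\le1/2$. Adding one set changes $G$ on at most a fraction $2^{-w}$ of the cube, so $|\E[\gamma(\X)]-1/2|\le2^{-w}$.

\textbf{One set $A$.} Fix $\x$ and $\x'$. Let $a$, $a'$ and $a''$ be the probabilities that $T_1$ is satisfied by $\x$, by $\x'$, and by both. We have $1-a-a'+a''\le(1-a)(1-a')+a''$, and $x\mapsto x^N$ is increasing and $N$-Lipschitz on $[0,1]$. Thus
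\begin{equation}\label{eq:pair}
\E_T[G(\x)G(\x')]=(1-a-a'+a'')^N\le\gamma(\x)\gamma(\x')+Na''.
\end{equation}
Let $\X'$ agree with $\X$ on $A$ and be resampled independently elsewhere, so that $\E[h(\X)h(\X')]=V_A(h)+(\E h)^2$ for every real function $h$. The average of $Na''$ over $(\X,\X')$ is
\[
N2^{-w}\,\E_T\big[2^{-|T_1\setminus A|}\big]\le4\Big(1-\frac m{2n}\Big)^w\le4u^{-8}.
\]
Here we used that the expectation of a convex function of a sample sum is no larger without replacement than with replacement (Theorem~4 of \cite{Hoe}). Average \eqref{eq:pair} over $(\X,\X')$ and use $\E_T[(\E G)^2]\ge(\E\gamma)^2$. This gives
\[
\E_T[V_A(G)]\le V_A(\gamma)+4u^{-8}\le2R+4u^{-8}.
\]

\textbf{All sets $A$.} If a $\{0,1\}$-valued function is changed on a fraction $\beta$ of the cube, then its mean changes by at most $\beta$ and $V_A$ changes by at most $4\beta$. Replacing one $T_j$ has $\beta\le2^{1-w}$. By the bounded differences inequality \cite{McD}, each of the quantities $V_A(G)$ and $\E[G(\X)]$ deviates from its expectation by more than $n^{-2}$ with probability at most
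\[
2\exp\Big(-\frac{2n^{-4}}{N\,2^{6-2w}}\Big)\le2\exp(-n^7/128).
\]
There are at most $2^n$ such quantities. Hence we can fix $T_1,\dots,T_N$ so that none of these deviations occurs.

\textbf{Balancing.} The set $\{G=0\}$ is closed upwards, and its measure is within $n^{-2}+2^{-w}\le2n^{-2}$ of $1/2$. Remove minimal points from it, or add maximal points of its complement, one at a time, until its measure is exactly $1/2$. The resulting set is still closed upwards. Let $f=+1$ on this set and $f=-1$ elsewhere. Then $f$ is balanced and monotone, and $(1-f)/2$ differs from $G$ on at most a fraction $2n^{-2}$ of the cube. Therefore, for all $|A|=k$,
\[
V_A(f)\le4\big(2R+4u^{-8}+n^{-2}+8n^{-2}\big)=O(R),
\]
which completes the proof. \qed

\end{document}
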